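# A Universal Control Attack on Monotone Group Identification Rules in Random Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

In group identification, a social rule uses the opinions that individuals hold about each other to decide who is socially qualified. Control by adding, deleting, or partitioning individuals has been classified one rule at a time, and NP-hardness is read as protection. We ask whether any rule can provide such protection on random profiles.

Consider any symmetric and monotone rule that, on uniformly random profiles, qualifies an individual of either self-opinion with probability bounded away from 0 and 1. Fix up to $n^{1/40}$ targets among $n$ individuals. We give a randomized polynomial-time algorithm that uses the rule only as a black box and, with high probability, finds a partition that disqualifies all targets at once. It also finds a sub-society in which all targets are qualified, and one in which none is. This yields attacks by adding and by deleting whenever the budget permits selecting such a sub-society, which contains a vanishing fraction of the individuals.

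If monotonicity or symmetry is dropped, or if the attacker has both constructive and destructive targets, attacks can become impossible for $\mathcal{O}(\log n)$ targets. Finally, among symmetric rules with a weak unanimity property, only the liberal rule is immune to both constructive and destructive control by partitioning.

## 1 Introduction

A professional association may have to decide which of its members can act as examiners, relying only on what the members think of one another. A network of software agents may have to decide in the same way which agents are trustworthy. The group identification model describes such decisions. Everyone states an opinion on everyone, including themselves, and a *social rule* turns these opinions into a set of socially qualified individuals.

The axiomatic study of the model goes back to Kasher and Rubinstein [13]. Its best-known rules are the consent rules [21] and two iterative rules, the consensus-start-respecting rule and the liberal-start-respecting rule [5, 13]. All of them are *symmetric* (names do not matter) and *monotone* (additional support does no harm).

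### 1.1 Manipulative Attacks

In a control attack, an outsider adds individuals, deletes individuals, or splits the individuals into two parts for a preliminary round. The attack is *constructive* if given targets are to become socially qualified, and *destructive* if they are to become socially disqualified.

The complexity of these attacks was studied by Yang and Dimitrov [23], by Erdélyi, Reger, and Yang [7], and by Junker [11], who collects and extends the known classifications. In these classifications, only the liberal rule is immune to every kind of control, and most of the remaining problems are NP-complete. This leaves two questions for someone who has to choose a rule. Is there a better rule that is immune as well? If not, is there a rule whose hardness protects typical profiles?

The number of targets is central to the second question. For consent rules, control by adding and by deleting is fixed-parameter tractable in this number [11, 23], so hardness requires many targets. Random guessing does not help there. Under the majority rule, a random sub-society works for $k$ given targets with probability about $2^{-k}$.

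We prove three results.

1. **One attack works against all symmetric, monotone, non-degenerate rules** (Theorem 1 and Corollary 1). Suppose that opinions are independent, and that a single target gets the desired status in a random sub-society with non-negligible probability. Then polynomially many targets can be given that status *simultaneously*, in polynomial time. The rule is accessed only by evaluating it.
2. **The hypotheses are needed** (Propositions 1 and 2). Without monotonicity or without symmetry, there are rules for which $24\ln n$ targets almost never can be disqualified together. With both axioms, there is a rule for which mixed objectives with $\mathcal{O}(\log n)$ targets almost never can be reached by adding or deleting.
3. **There is no better immune rule** (Theorem 3). Under symmetry and weak unanimity, immunity to constructive and destructive partitioning characterizes the liberal rule.

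The attack builds a sub-society one individual at a time, while tracking the prospects of each target. There are two obstacles. First, an individual who helps one target may hurt others. An individual who helps all of them may be exponentially rare, and the attacker can only choose among those who exist. We use positive correlation to show that acceptable individuals are nevertheless frequent enough. Second, the last few individuals could decide every status anew. We prevent this by slightly shifting the density of opinions in the sub-society.

The attack has limitations. The targets are fixed before the profile is drawn. The selected sub-society is smaller than the whole society by a factor polynomial in the number of targets. This is irrelevant for partitioning, which has no budget, but it means a large pool for adding and a large budget for deleting. We do not compute cheapest attacks, and the attack does not cover constructive partitioning.

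### 1.2 Related Work

The use of complexity as a defence against control was proposed by Bartholdi, Tovey, and Trick [2]. Further worst-case results for particular group identification rules are given by Boehmer et al. [3] and by Junker [12].

For elections, several results show that manipulation by voters is often easy [4, 19]. Quantitative Gibbard–Satterthwaite theorems establish this for very general rules [9, 16], and Rothe and Schend [20] survey the area. These theorems concern changing one winner. We are not aware of an earlier result that controls polynomially many outputs of an arbitrary monotone rule.

Technically, the closest work is on steering a random process into a *single* event. Following the conditional probability of that event is a standard method there [1, 14]. Etesami, Mahloujifar, and Mahmoody [8] give a black-box algorithm whose running time is polynomial in the inverse probability of the event. For an intersection of $k$ events, that bound is in general exponential in $k$.

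We borrow the idea of tracking conditional probabilities from this literature. Our exponential potential comes from balancing games [22], and accepting or rejecting random arrivals is known as online thinning [6]. The new steps are the selection lemma (Lemma 4) and the treatment of the last individuals.

Earlier characterizations of the liberal rule use axioms about a fixed society [13, 15, 21]. The condition in Theorem 3 compares different societies. It is Plott's path independence [18], restricted to disjoint sets.

### 1.3 Organisation

Sections 2 to 4 introduce the notation, the rules, and the problems. Section 5 contains the attack and its analysis. Section 6 shows its limits, and Section 7 treats immunity. Section 8 concludes.

## 2 Basic Notation

A *profile* over a finite set $N$ is a function $\varphi:N\times N\to\{-1,1\}$, and the pair $(N,\varphi)$ is a *society*. If $\varphi(a,b)=1$, then $a$ *qualifies* $b$ and is a *supporter* of $b$. We call $\varphi(a,a)$ the *self-opinion* of $a$. The set of individuals whom $a$ qualifies is the *ballot* of $a$.

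In a *random profile* with parameters $p,p_0\in(0,1)$, all entries are independent. A self-opinion equals $1$ with probability $p_0$, and any other entry equals $1$ with probability $p$. The profile is *uniformly random* if $p=p_0=1/2$. We write $[j]=\{1,\dots,j\}$ and $x_+=\max(x,0)$.

Besides the inequalities of Markov, Chebyshev, and Hoeffding, we use three standard facts about finitely many independent bits, where bit $e$ equals $1$ with probability $p_e$ (see [10, 17]). A function or event is *increasing* if raising a bit never lowers it. A bit is *pivotal* for an event if flipping the bit changes whether the event holds.

**Fact 1 (Harris).** Increasing functions $X,Y$ satisfy $\mathbb E[XY]\ge\mathbb E[X]\,\mathbb E[Y]$. In particular, conditioning on an increasing event does not raise the mean of a decreasing function.

**Fact 2 (Margulis–Russo).** An increasing event $E$ satisfies $\partial\,\mathbb P(E)/\partial p_e=\mathbb P(e\text{ is pivotal for }E)$.

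**Fact 3 (Efron–Stein).** Let $S$ be a set of bits, and let $h$ be the conditional probability of an event $E$ given all bits outside $S$. Then
$$\mathbb E[h(1-h)]\le\sum_{e\in S}p_e(1-p_e)\,\mathbb P(e\text{ is pivotal for }E).$$

## 3 Social Rules

### 3.1 Definitions

A *social rule* $f$ assigns to every society $(W,\varphi)$ a set $f(W,\varphi)\subseteq W$ of socially qualified individuals. If $\varphi$ is a profile over $N\supseteq W$, then $f(W,\varphi)$ refers to the restriction of $\varphi$ to $W\times W$.

**Symmetry.** Renaming the individuals renames the outcome in the same way.

**Monotonicity.** If $a\in f(W,\varphi)$, then $a$ stays socially qualified when any entry other than $\varphi(a,a)$ is changed from $-1$ to $1$.

This is slightly weaker than the monotonicity axiom of Samet and Schmeidler [21]. We assume no independence axiom, so the status of $a$ may depend on the entire profile. We also assume no relation between societies of different sizes.

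For a symmetric rule and $\sigma\in\{-1,1\}$, the *acceptance rate* is
$$\alpha_\sigma(m)=\mathbb P\big(a\in f(W,\varphi)\mid\varphi(a,a)=\sigma\big),$$
where $\varphi$ is a random profile over a set $W\ni a$ of size $m$. The rule is *non-degenerate* if there is a $\delta>0$ such that, for uniformly random profiles, $\delta\le\alpha_\sigma(m)\le1-\delta$ for both $\sigma$ and all large $m$.

### 3.2 Examples

The following rules are symmetric and monotone.

- Under the **consent rule** $f^{(s,t)}$, a self-qualifier is socially qualified if and only if they have at least $s$ supporters. A self-disqualifier is socially qualified if and only if fewer than $t$ individuals disqualify them. The **liberal rule** $f^{(1,1)}$ returns the self-qualifiers.
- The **liberal-start-respecting rule** returns everyone reachable by a chain of qualifications from a self-qualifier. The **consensus-start-respecting rule** starts instead from those whom everybody qualifies.
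- The **majority rule** returns those with more than $|W|/2$ supporters. It is non-degenerate.

We will also need two rules that depend on only a few ballots. Let $\theta_m$ be the largest integer with $\mathbb P(\mathrm{Bin}(m,1/2)\ge\theta_m)\ge1/m$. A member of a society of size $m$ is *prominent* if they have at least $\theta_m$ supporters.

- The rule $f^{\mathrm{any}}$ returns the union of the ballots of all prominent members. It is symmetric and monotone.
- The rule $f^{\mathrm{sole}}$ returns the ballot of the prominent member if there is exactly one, and returns everyone otherwise. It is symmetric.

**Observation 1.** *The rules $f^{\mathrm{any}}$ and $f^{\mathrm{sole}}$ are non-degenerate.*

*Proof.* Let $X\sim\mathrm{Bin}(m,1/2)$ with $m$ large. Hoeffding's inequality gives $\theta_m\le0.6m$, and so $\mathbb P(X=\theta_m)\le2\,\mathbb P(X=\theta_m+1)$. Hence each member is prominent with probability between $1/m$ and $3/m$, independently of the others. With probability at least $e^{-3}-o(1)$, there is exactly one prominent member, and both rules return that member's ballot.

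With probability $1-o(1)$, for every $w$, each of the four values of $(\varphi(a,a),\varphi(w,a))$ occurs for $(1/4+o(1))m$ individuals $a$. By symmetry, $\alpha_\sigma(m)$ and $1-\alpha_\sigma(m)$ are therefore at least $e^{-3}/2-o(1)$. ∎

## 4 Problem Definitions

We use the search versions of the problems in [11]. Each instance contains a society $(N,\varphi)$ and disjoint target sets $A^+,A^-\subseteq N$. A set $W\subseteq N$ is *successful* if $A^+\subseteq f(W,\varphi)$ and $A^-\cap f(W,\varphi)=\emptyset$.

**$f$-Group Control by Adding Individuals (GCAI)**
*Given:* In addition, an initial group $T\supseteq A^+\cup A^-$ and a budget $\ell$.
*Task:* Find $U\subseteq N\setminus T$ with $|U|\le\ell$ such that $T\cup U$ is successful.

**$f$-Group Control by Deleting Individuals (GCDI)**
*Given:* In addition, a budget $\ell$.
*Task:* Find $U\subseteq N\setminus(A^+\cup A^-)$ with $|U|\le\ell$ such that $N\setminus U$ is successful.

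**$f$-Group Control by Partitioning of Individuals (GCPI)**
*Given:* No further input.
*Task:* Find $U\subseteq N$ such that $f(U,\varphi)\cup f(N\setminus U,\varphi)$ is successful.

The prefix C marks the constructive variant ($A^-=\emptyset$), and the prefix D marks the destructive variant ($A^+=\emptyset$).

Our algorithms know the parameters of the random profile and may evaluate $f$ on societies of their choice. An evaluation counts as one step, so they run in ordinary polynomial time whenever $f$ does. We describe them with real arithmetic and exact biased coins. For rational parameters, polynomial precision changes the probabilities by exponentially small amounts.

## 5 Random profiles

Table 1 summarizes the results of this section and the next.

| Rules | Attacks | Number of targets |
|---|---|---|
| every symmetric, monotone, non-degenerate rule | DGCPI; CGCAI, DGCAI, CGCDI, DGCDI with the sizes in Corollary 1 | $n^{1/40}$, in polynomial time |
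| $f^{\mathrm{sole}}$ (not monotone) | DGCAI, DGCDI, DGCPI | impossible for $24\ln n$ |
| a monotone rule that is not symmetric | DGCAI, DGCDI, DGCPI | impossible for $24\ln n$ |
| $f^{\mathrm{any}}$ (symmetric and monotone) | GCAI, GCDI | impossible for $1+2\log_2 n$ |

*Table 1: Control of fixed targets in a uniformly random profile over $n$ individuals. All entries hold with probability $1-o(1)$.*

Our main theorem allows any parameters $p,p_0$, which may depend on $n$. It needs an acceptance rate for only one size $m$.

**Theorem 1.** *There are a constant $k_0$ and a randomized algorithm with the following property. Let $f$ be a symmetric and monotone rule, and let $k,m,n$ be integers with*
$$k\ge k_0,\qquad k^{33}\le m\le e^k,\qquad n\ge k^7m.$$
*Fix sets $A\subseteq T\subseteq N$ with $|A|\le k$, $|T|\le m/k^4$, and $|N|=n$. Let $\varphi$ be a random profile over $N$. Let $\Sigma\subseteq\{-1,1\}$ be a given set such that $\alpha_\sigma(m)\ge1/k$ [resp. $\alpha_\sigma(m)\le1-1/k$] for all $\sigma\in\Sigma$.*

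*The algorithm runs in time polynomial in $m$. With probability at least $1-5/k$, it returns a set $W$ with $T\subseteq W\subseteq N$ and $|W|=m$ in which every $a\in A$ with $\varphi(a,a)\in\Sigma$ is socially qualified [resp. socially disqualified].*

The probability is taken over the profile and the coins of the algorithm.

**Corollary 1.** *Let $f$ be symmetric, monotone, and non-degenerate. Fix $0<\varepsilon\le1/40$, and put $k=\lfloor n^\varepsilon\rfloor$ and $m=\lfloor n/k^7\rfloor$. For any fixed set of at most $k$ targets and a uniformly random profile over $n$ individuals, each of the following is solved in polynomial time with probability $1-\mathcal{O}(n^{-\varepsilon})$:*

1. *$f$-DGCPI;*
2. *$f$-CGCDI and $f$-DGCDI with budget $n-m$;*
3. *$f$-CGCAI and $f$-DGCAI with budget $m$, for any fixed initial group of size at most $m/k^4$.*

*Proof.* For large $n$, both versions of Theorem 1 apply with $\Sigma=\{-1,1\}$. In the first two cases, let $T$ be the set of targets. For partitioning, use $U=W$. Every target is then eliminated in the first round. For deleting, use $U=N\setminus W$. For adding, use $U=W\setminus T$. ∎

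### 5.1 Satisfying many monotone events

We derive Theorem 1 from a statement that does not mention social rules.

Fix a set $T$ and a profile over $T$. We add $M$ further positions, called *slots*, and put $m=|T|+M$. Let $\omega$ be the vector of all entries over $T\cup[M]$ that involve at least one slot. These entries are drawn as in a random profile, and we denote their law by $\mathbb P_0$. Let $\omega_{\le j}$ be the part of $\omega$ within $T\cup[j]$.

The attacker fills the slots in order from a *pool* of individuals. All entries that involve a pool member are again drawn as in a random profile. The *record* of a pool member consists of their self-opinion and the opinions, in both directions, between them and everyone in $T$ or in a filled slot. A record has at most $2m$ entries. We inspect each pool member only once, so each record consists of fresh independent entries.

**Theorem 2.** *Let $k\ge k_0$, $k^{33}\le m\le e^k$, and $M\ge m/2$. Let $E_1,\dots,E_k$ be increasing events in $\omega$ that are invariant under permutations of the slots and satisfy $\mathbb P_0(E_a)\ge1/(2k)$. Given membership tests for the events and a pool of at least $k^7m/2$ individuals, a randomized algorithm with running time polynomial in $m$ fills the slots so that all $k$ events hold, with probability at least $1-4/k$.*

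Sections 5.2 to 5.5 prove Theorem 2. Throughout, $k_0$ is a sufficiently large absolute constant, and
$$\lambda=k^{3/2},\qquad r=k^3,\qquad K=1024k^6,\qquad L=k^{10},\qquad J=M-L-K,$$
$$\eta=\frac1{\sqrt m\,\ln m},\qquad\gamma=\frac1m,\qquad\kappa=\frac1{k^4m}.$$
The first $J$ slots will be filled with care, and the last $K+L$ slots at random.

### 5.2 Few slots carry little variance

The first lemma holds for every product distribution on $\omega$ that is invariant under permutations of the slots.

**Lemma 1.** *Let $g$ be a function of $\omega_{\le j+R}$ that is invariant under permutations of the slots $j+1,\dots,j+R$. For every value $x$ of $\omega_{\le j}$ and every $0\le i\le R$,*
$$\operatorname{Var}\big(\mathbb E[g\mid\omega_{\le j+i}]\;\big|\;x\big)\le\frac iR\operatorname{Var}(g\mid x).$$

*Proof.* Fix $x$ and expand $g=\sum_S\hat g(S)\chi_S$. Here $S$ ranges over sets of unfixed entries, and $\chi_S$ is the product of these entries, each normalized to mean $0$ and variance $1$. The functions $\chi_S$ are orthonormal. Let $\operatorname{sl}(S)$ be the set of slots among $j+1,\dots,j+R$ that occur in an entry of $S$. It is nonempty whenever $S$ is.

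For a set $I$ of $i$ such slots, condition $g$ on all entries within $T\cup[j]\cup I$. The variance of the result is
$$\sum_{S\ne\emptyset,\ \operatorname{sl}(S)\subseteq I}\hat g(S)^2.$$
By invariance, this sum is the same for all $I$. A uniformly random $I$ contains a fixed nonempty set of slots with probability at most $i/R$. Averaging over $I$ proves the claim. ∎

### 5.3 Shifting the density

For $t\ge0$, let $\mathbb P_t$ be the product distribution obtained from $\mathbb P_0$ by multiplying each entry's odds of being $1$ by $e^t$. The probability $p_e(t)$ of an entry $e$ then satisfies $p_e'(t)=p_e(t)(1-p_e(t))$.

The attacker can produce this shift by discarding pool members. For a record $z$, let $\Lambda(z)=\mathbb P_t(z)/\mathbb P_0(z)$. The *filter* lets an individual with record $z$ pass with probability $\min(1,\Lambda(z)/e^2)$.

**Lemma 2.** *Let $0<t\le\eta$. A fresh individual passes the filter with probability at least $1/8$. Given that they pass, the law of their record is within total variation distance $e^{-\ln^2m}$ of $\mathbb P_t$.*

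*Proof.* Let $S$ be the number of ones in the record. By Jensen's inequality,
$$\Lambda=e^{tS}/\mathbb E_0e^{tS}\le e^{t(S-\mathbb E_0S)}.$$
Since $p_e'\le1/4$, we have $t(\mathbb E_tS-\mathbb E_0S)\le mt^2/2\le1$. Hoeffding's inequality gives
$$\mathbb P_t(\Lambda>e^2)\le\mathbb P_t(S-\mathbb E_tS>1/t)\le e^{-1/(mt^2)}\le e^{-\ln^2m}.$$
The probability of having record $z$ and passing is $e^{-2}\min\big(\mathbb P_t(z),e^2\mathbb P_0(z)\big)$. The minimum is at most $\mathbb P_t(z)$, and its sum over $z$ is at least $1-e^{-\ln^2m}$. Both claims follow. ∎

The purpose of the shift is to make the last $L$ slots nearly irrelevant. Define
$$h_a=\mathbb P_t(E_a\mid\omega_{\le M-L}),\qquad g_a=h_a^{\,r}.$$
The function $g_a$ takes values in $[0,1]$, is increasing, and is invariant under permutations of the first $M-L$ slots. It is negligible unless these slots make $E_a$ almost certain.

**Lemma 3.** *If $t$ is uniform in $[0,\eta]$, then with probability at least $1-1/k$ we have $\mathbb E_tg_a\ge1/(4k)$ for all $a\in[k]$.*

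*Proof.* Let $F_a(t)=\mathbb P_t(E_a)$. By Fact 2,
$$F_a'(t)=\sum_ep_e(t)(1-p_e(t))\,\mathbb P_t(e\text{ is pivotal for }E_a).\tag{1}$$
So $F_a$ is nondecreasing, and $F_a(t)\ge1/(2k)$. The mean of $\sum_aF_a'(t)$ over $t\in[0,\eta]$ is at most $k/\eta$. By Markov's inequality, with probability at least $1-1/k$ we have $F_a'(t)\le k^2/\eta$ for all $a$. Fix such a $t$.

Each entry involves at most two slots. By invariance, the entries that involve a given slot contribute at most $2F_a'(t)/M$ to (1). We apply Fact 3 to the entries that involve one of the last $L$ slots and obtain
$$\mathbb E_t[h_a(1-h_a)]\le\frac{2L}{M}F_a'(t)\le\frac{4k^{12}\ln m}{\sqrt m}.$$
For $h\in[0,1]$ we have $h^r\ge h-rh(1-h)$. Since $m\ge k^{33}$, it follows that
$$\mathbb E_tg_a\ge\frac1{2k}-\frac{4k^{15}\ln m}{\sqrt m}\ge\frac1{4k}.\qquad∎$$

### 5.4 Selecting one individual

We measure the prospects of all events together by a sum of exponentials. Because the exponential is convex, a random individual makes this sum worse on average. The next lemma shows that the attacker can avoid almost all of this loss. It also shows that if acceptable individuals are rare, then admitting one brings a correspondingly large gain.

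**Lemma 4.** *Let $X_1,\dots,X_k$ be increasing $[0,1]$-valued functions of finitely many independent bits, with means $q_a$ and variances at most $1/K$. Let*
$$\Psi=\frac{\sum_ae^{-\lambda X_a}}{\sum_ae^{-\lambda q_a}}.$$
*Then $\mathbb E(1+3\gamma-\Psi)_+\ge\kappa/6$.*

*Proof.* Put
$$b=\frac1{16k},\qquad D_a=\lambda(X_a-q_a),\qquad w_a=\frac{e^{-\lambda q_a}}{\sum_ce^{-\lambda q_c}}.$$
Then $\Psi=\sum_aw_ae^{-D_a}$ and $\sum_aw_a=1$. Moreover, $D_a\le\lambda$, $\mathbb ED_a=0$, and $\mathbb ED_a^2\le\lambda^2/K=4b^3$.

Let $s_a$ be the largest $s\in(0,b]$ with
$$w_a\,s\,\mathbb P(D_a\ge s)\ge\kappa,$$
and let $s_a=0$ if there is no such $s$. Let $G=\max_aw_as_a$, attained at $a^*$. We will obtain a gain of $G/2$ from $a^*$, while losing at most $2\gamma+G/4$ on all other indices together.

*Step 1: the upper tails.* Let $\tau_a=\mathbb E(D_a-s_a)_+$. Suppose that $s_a<b$. Then $w_a\mathbb P(D_a\ge s)$ is at most $\min(1,\kappa/s)$ for $s_a<s\le b$, and at most $\kappa/b$ for $s>b$. Integrating over $s\in(s_a,\lambda]$ gives
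$$w_a\tau_a\le\kappa\big(1+\ln(1/\kappa)+\lambda/b\big)\le\gamma/k.$$
The last step uses $\ln(1/\kappa)\le2k$ and $\lambda/b=16k^{5/2}$.

If instead $s_a=b$, then $(x-b)_+\le x^2/(4b)$ gives $\tau_a\le b^2=bs_a$. In both cases,
$$w_a\tau_a\le\gamma/k+bG.\tag{2}$$

*Step 2: the loss for one index.* Let $C_a=\min(\max(D_a,-b),s_a)$. This is an increasing function with $|C_a|\le b$ and $\mathbb EC_a\ge-\tau_a$. Also,
$$\mathbb E|C_a|=2\,\mathbb E(C_a)_+-\mathbb EC_a\le2s_a+\tau_a.$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
$$\mathbb Ee^{-C_a}\le1+\tau_a+b(2s_a+\tau_a)\le1+2\tau_a+2bs_a.$$
Together with (2), this yields
$$w_a\,\mathbb Ee^{-C_a}\le w_a+\frac{2\gamma}k+\frac G{4k}.\tag{3}$$

*Step 3: a favourable event.* Let $Y_0$ be the event that $D_a\ge-b$ for all $a$. By Chebyshev's inequality, $\mathbb P(Y_0)\ge1-4bk=3/4$. Let $Y=Y_0\cap\{D_{a^*}\ge s_{a^*}\}$ if $G>0$, and let $Y=Y_0$ otherwise.

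The event $Y$ is increasing, and on $Y$ we have $D_a\ge C_a$. By Fact 1,
$$\mathbb E[e^{-D_a}\mid Y]\le\mathbb E[e^{-C_a}\mid Y]\le\mathbb Ee^{-C_a}.$$
If $G>0$, then on $Y$ we also have
$$w_{a^*}e^{-D_{a^*}}\le w_{a^*}(1-s_{a^*}/2)=w_{a^*}-G/2.$$
We use this bound for $a^*$ when $G>0$, and (3) for every other term. Summing gives
$$\mathbb E[\Psi\mid Y]\le1+2\gamma-G/4,$$
and hence
$$\mathbb E(1+3\gamma-\Psi)_+\ge\mathbb P(Y)\,(\gamma+G/4).$$
If $G=0$, the right side is at least $3\gamma/4\ge\kappa/6$. If $G>0$, then Fact 1 and the choice of $s_{a^*}$ give $\mathbb P(Y)\ge\frac34\kappa/G$. The right side is then at least $3\kappa/16\ge\kappa/6$. ∎

### 5.5 The algorithm

For a value $x$ of $\omega_{\le j}$ with $j\le J$, define
$$q_a(x)=\mathbb E_t[g_a\mid x],\qquad\Phi(x)=\sum_{a\in[k]}e^{-\lambda q_a(x)}.$$
We write $xz$ for the result of placing a record $z$ in the next slot.

The value $q_a(x)$ is the success probability of a simple experiment. Extend $x$ at random to $M-L$ slots, complete this extension $r$ times independently to $M$ slots, and succeed if $E_a$ holds in all $r$ completions. All draws use $\mathbb P_t$. The experiment is simulated and uses no pool members. Polynomially many repetitions estimate $q_a(x)$ to within $\gamma/(4\lambda)$, with failure probability at most $2^{-m}$.

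The algorithm draws $t$ uniformly from $[0,\eta]$ and then goes through the pool. Let $x$ describe the slots filled so far, and let $z$ be the record of the next individual.

1. If the individual does not pass the filter, discard them.
2. If fewer than $J$ slots are filled, estimate $\Psi=\Phi(xz)/\Phi(x)$ from fresh estimates of the $2k$ values $q_a(x)$ and $q_a(xz)$. Admit the individual if the estimate is at most $e^{4\gamma}$, and discard them otherwise.
3. If at least $J$ slots are filled, admit the individual without this test.

The algorithm stops when all $M$ slots are filled. It gives up if this would require more than $k^7m/2$ individuals. Its running time is polynomial in $m$.

*Proof of Theorem 2.* We first pass to an ideal process. In it, the pool is unlimited, the records that pass the filter have exactly the law $\mathbb P_t$, and every inaccurate estimate is replaced by the true value. By Lemma 2, the two processes can be coupled to agree on the first $k^7m/2\le m^2$ individuals, except with probability at most
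$$m^2\big(e^{-\ln^2m}+2k\,2^{-m}\big)\le1/k.$$
From now on we consider the ideal process. There, $\Psi$ is estimated to within a factor $e^{\gamma/2}$.

Call $\Delta=(1+3\gamma-\Psi)_+$ the *surplus* of a tested individual. Every tested individual with positive surplus is admitted. Every individual admitted by the test satisfies
$$\ln\Psi\le5\gamma-\Delta.\tag{4}$$
Indeed, if $\Delta>0$, then $\ln\Psi\le\Psi-1=3\gamma-\Delta$. If $\Delta=0$, then (4) follows from the test.

*The pool suffices.* Suppose that $j<J$ slots are filled. The functions $X_a(z)=q_a(xz)$ are increasing and have means $q_a(x)$. Lemma 1, with $i=1$ and $R=M-L-j\ge K$, bounds their variances by $1/K$. By Lemma 4, a tested individual has expected surplus at least $\kappa/6$.

Given the history, the tests for this slot are independent and identically distributed. Let $\pi$ be the probability of admission. The expected number of tests is $1/\pi$. Since positive surplus implies admission, the admitted individual has expected surplus at least $\kappa/(6\pi)$.

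The potential always lies in $[ke^{-\lambda},k]$. Summing (4) over the first $J$ slots therefore shows that their total surplus is at most $\lambda+5$. So the expected number of tests is at most $6(\lambda+5)/\kappa$. Including the filter and the last slots, the expected number of inspected individuals is at most
$$8\left(\frac{6(\lambda+5)}\kappa+K+L\right)\le56\,k^{11/2}m.$$
By Markov's inequality, this number exceeds $k^7m/2$ with probability at most $1/k$.

*No event is abandoned.* Assume the conclusion of Lemma 3, which fails with probability at most $1/k$. The initial potential is then at most $ke^{-\lambda/(4k)}$. Let $x$ be the state after $J$ slots. By (4), we have $\Phi(x)\le e^5ke^{-\lambda/(4k)}$. Hence every $a$ satisfies
$$q_a(x)\ge\frac1{4k}-\frac{5+\ln k}\lambda\ge\frac1{8k}.\tag{5}$$

*Every event is now almost certain.* The remaining slots are filled according to $\mathbb P_t$. So $E_a$ fails with conditional probability $u=\mathbb E_t[1-h_a\mid x]$. We claim that $u\le1/k^2$.

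Apply Lemma 1 to the indicator of $E_a$, with $j=J$, $i=K$, and $R=K+L$. This gives $\operatorname{Var}(h_a\mid x)\le Ku/L$. If $u>1/k^2$, then Chebyshev's inequality yields
$$\mathbb P_t\big(1-h_a\le u/2\mid x\big)\le\frac{4K}{Lu}\le\frac{4096}{k^2}.$$
Outside this event, $g_a\le e^{-ru/2}\le e^{-k/2}$. Therefore
$$q_a(x)\le\frac{4096}{k^2}+e^{-k/2}<\frac1{8k},$$
contradicting (5). This proves the claim, and so some event fails with conditional probability at most $1/k$.

We have met four sources of failure, each of probability at most $1/k$. ∎

*Proof of Theorem 1.* We start with the constructive case. Put $M=m-|T|$. For $a\in A$, let $E_a$ be the event that $a$ is socially qualified in the society $T\cup[M]$. Once the profile over $T$ is fixed, this event is increasing by monotonicity, and invariant under permutations of the slots by symmetry.

Let $Q_a$ be the probability of $E_a$ given the profile over $T$. Conditional on $\varphi(a,a)=\sigma$, it has mean $\alpha_\sigma(m)$. To bound its variance, apply Lemma 1 with $\{a\}$ as the fixed set, the other $m-1$ positions as slots, and $i=|T|-1$. The conditional variance of $Q_a$ is at most
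$$\frac{|T|-1}{4(m-1)}\le\frac1{4k^4}.$$
For $\sigma\in\Sigma$, Chebyshev's inequality shows that $Q_a<1/(2k)$ has conditional probability at most $1/k^2$.

Thus, with probability at least $1-1/k$, every target with self-opinion in $\Sigma$ has $Q_a\ge1/(2k)$. We apply Theorem 2 to the events of these targets, padded with sure events to a total of $k$. The pool is $N\setminus T$, whose entries are independent of the profile over $T$. Let $W$ consist of $T$ and the admitted individuals. The total failure probability is at most $5/k$.

In the destructive case, we use the complements of the events $E_a$. They become increasing when we exchange the roles of $1$ and $-1$, and the same argument applies. ∎

## 6 Limits of the attack

We now show that neither axiom can be dropped from Corollary 1. Let $f^{\mathrm{first}}$ return the ballot of the member with the smallest name. This rule is monotone but not symmetric. In a uniformly random profile, it qualifies each other member with probability exactly $1/2$.

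**Proposition 1.** *Let $f\in\{f^{\mathrm{sole}},f^{\mathrm{first}}\}$, and fix $A^-$ with $|A^-|\ge24\ln n$. For a uniformly random profile over $n$ individuals, with probability $1-o(1)$, none of $f$-DGCAI, $f$-DGCDI, and $f$-DGCPI has a solution, whatever the budget.*

*Proof.* Consider three individuals, not necessarily distinct. The probability that no target is qualified by all three is at most $(7/8)^{24\ln n}=o(n^{-3})$. So with probability $1-o(1)$, any three individuals qualify a common target. Assume that this holds.

Under both rules, every nonempty society $W$ has a member $d(W)$ whose ballot within $W$ is contained in the outcome. If $W\supseteq A^-$, some target is therefore socially qualified in $W$. This settles adding and deleting.

Now consider a partition, and let $V=f(U,\varphi)\cup f(N\setminus U,\varphi)$. A target qualified by both $d(U)$ and $d(N\setminus U)$ belongs to $V$, where an empty part is ignored. In particular, $V\ne\emptyset$. Some such target is also qualified by $d(V)$, and this target lies in $f(V,\varphi)$. ∎

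Corollary 1 also does not extend to the general objective.

**Proposition 2.** *Fix disjoint sets $A^+\ne\emptyset$ and $A^-$ with $|A^-|\ge2\log_2n$. For a uniformly random profile over $n$ individuals, with probability at least $1-1/n$, neither $f^{\mathrm{any}}$-GCAI nor $f^{\mathrm{any}}$-GCDI has a solution, whatever the budget.*

*Proof.* With probability at least $1-n2^{-|A^-|}\ge1-1/n$, every individual qualifies some member of $A^-$. Let $W\supseteq A^+\cup A^-$. If a member of $A^+$ is socially qualified in $W$, then $W$ has a prominent member. That member makes someone in $A^-$ socially qualified. ∎

Finally, Theorem 1 needs a ratio $n/m$ that grows at least linearly in $k$. Take $f^{(2,1)}$ and $p=2/(km)$. Then $\alpha_1(m)=1-(1-p)^{m-1}\ge1/k$. If $n\le km/4$, however, a self-qualifying target has no other supporter in $N$ with probability at least $1/2$. No sub-society qualifies such a target.

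## 7 Immunity in arbitrary profiles

We now leave random profiles and drop monotonicity. A rule is *immune* to CGCPI [resp. DGCPI] if no partition of any society qualifies an individual who was socially disqualified [resp. disqualifies one who was socially qualified]. Omitting $\varphi$ from the notation, immunity to both means that
$$f(N)=f\big(f(U)\cup f(N\setminus U)\big)\quad\text{for all societies }N\text{ and all }U\subseteq N.\tag{6}$$

Call a rule *weakly unanimous* if two conditions hold. Some society with only positive opinions has a socially qualified member, and some society with only negative opinions has a socially disqualified member. The consent rules, the two iterative rules, and the majority rule all have this property.

**Theorem 3.** *A symmetric and weakly unanimous rule is immune to both CGCPI and DGCPI if and only if it is the liberal rule.*

*Proof.* The liberal rule satisfies (6). Conversely, suppose that $f$ does. An individual who loses in the first round is absent from the second, so
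$$a\in U\subseteq N\ \text{ and }\ a\notin f(U)\quad\Longrightarrow\quad a\notin f(N).\tag{7}$$

A *$\sigma$-society* is a nonempty society in which all self-opinions equal $\sigma$. Assume that the $\sigma$-society of size one qualifies its member. We show that $f(H)=H$ for every $\sigma$-society $H$.

First, no $\sigma$-society $N$ has $f(N)=\emptyset$. Suppose otherwise, and pick $y\in N$. Add an individual $z$ with self-opinion $\sigma$ whose opinions to and from $N\setminus\{y\}$ are those of $y$. The opinions between $y$ and $z$ are arbitrary. The society $(N\setminus\{y\})\cup\{z\}$ is a copy of $N$, so it disqualifies $z$. By (7), we have $z\notin f(N\cup\{z\})$. But (6) with $U=\{z\}$ gives $f(N\cup\{z\})=f(\{z\})=\{z\}$, a contradiction.

Now suppose that a $\sigma$-society $H$ has a member $x\notin f(H)$. Then $B=H\setminus\{x\}$ is nonempty. Take three disjoint copies $B_0,B_1,B_2$ of $B$, with indices modulo $3$. For every $i$ and every $y\in B_{i+1}$, let the opinions between $y$ and $B_i$ be those between $x$ and $B$. This defines each opinion between different copies exactly once. Each society $B_i\cup\{y\}$ is a copy of $H$ and disqualifies $y$. By (7), the $\sigma$-society $B_0\cup B_1\cup B_2$ has an empty outcome, which we have just excluded.

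It remains to use weak unanimity. Some $(-1)$-society disqualifies a member. By what we have shown, a lone self-disqualifier is socially disqualified. By (7), no self-disqualifier is ever socially qualified.

Some $1$-society qualifies a member. By (7), a lone self-qualifier is socially qualified, and so every $1$-society qualifies all its members. Let $S$ be the set of self-qualifiers of any society $N$. Then (6) with $U=S$ gives $f(N)=f(S)=S$. ∎

## 8 Conclusion

We have studied group control for whole classes of rules. Under symmetry and weak unanimity, immunity to partitioning forces a rule to ignore every opinion about others. For symmetric, monotone, and non-degenerate rules, worst-case hardness does not stop an attacker who can select a sub-society of a random profile. A single algorithm qualifies, or disqualifies, polynomially many targets together. The distinction between one-sided and general objectives turns out to be essential, since the latter can be impossible for logarithmically many targets.

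We have not optimized the exponent $1/40$. It would be interesting to know how many targets can be controlled against every such rule, and whether the answer differs between efficient and unbounded attackers. Constructive partitioning is also open, because its second round takes place in a society that is no longer random. Finally, one could ask whether deleting $o(n)$ individuals suffices in uniformly random profiles, and whether the attack extends to profiles with dependent entries, such as the $r$-profiles considered in [11].
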